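\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Mirr}{Mirr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\re}{Re}

\title{VARIATIONAL INEQUALITIES WITH RELATIVELY SMOOTH AND RELATIVELY STRONGLY MONOTONE OPERATORS WITHOUT A PROX-FUNCTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inequalities with relatively smooth and relatively strongly monotone operators can be solved at a linear rate when the geometry comes from a convex prox-function. We show that the prox-function can be dispensed with, and we determine the price. The Bregman divergence is replaced by an arbitrary nonnegative function of two points, and the gradient of the prox-function by a monotone operator $h$ that need not have a potential. Suppose that, relative to this function, $h$ is $1$-strongly monotone, the operator $g$ of the problem is $\mu$-strongly monotone, and $g-h$ is $L$-smooth. Then a method with power-law memory reaches accuracy $\varepsilon$ in $(2/\mu)^{O(L)}\ln(1/\varepsilon)$ steps, in any dimension and with no error floor. Every deterministic method that uses only values of $g$ and $h$ and mirror steps needs $(2/\mu)^{\Omega(L)}\ln(1/\varepsilon)$ of them. We also show that the assumptions follow from pointwise inequalities between Jacobians, and we extend statistical preconditioning under multiplicative similarity from minimization to variational inequalities.

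\medskip\noindent{\bfseries Keywords:} variational inequality $\cdot$ relative smoothness $\cdot$ relative strong monotonicity $\cdot$ mirror operator $\cdot$ lower complexity bound $\cdot$ statistical preconditioning
\end{abstract}

\section{INTRODUCTION}

Relative smoothness and relative strong convexity \cite{BBT,LFN} were carried over to variational inequalities in \cite{Stonyakin,CST}. Ablaev, Stonyakin, Alkousa and Pasechnyuk \cite{Ablaev} analysed an adaptive, linearly convergent method for the resulting class. One of their motivating examples is statistical preconditioning \cite{Hendrikx}, in which the local loss of a central server is used as the prox-function. That example is a minimization problem, and for a reason. In a saddle point problem or a game, the server holds a monotone operator that is not a gradient, so it generates no Bregman divergence. This paper asks what remains of the theory in that situation.

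Let $Q\subseteq\R^n$ be convex and let $g:Q\to\R^n$ be continuous. We seek a point $x_*\in Q$, assumed to exist, such that
\begin{equation}\label{eq:vi}
\la g(x_*),x-x_*\ra\geq0\qquad\forall x\in Q.
\end{equation}
For monotone $g$ this is equivalent to the weak formulation used in \cite{Ablaev}. The assumptions of \cite{CST,Ablaev} are that, for all $x,y,z\in Q$,
\begin{equation}\label{eq:old}
\begin{aligned}
\la g(x)-g(y),x-y\ra&\geq\mu_0\big(V(x,y)+V(y,x)\big),\\
\la g(x)-g(y),z-y\ra&\leq L_0\big(V(z,y)+V(y,x)\big),
\end{aligned}
\end{equation}
where $V$ is the Bregman divergence of a known convex function $d$. The complexity is then $O(\kappa\ln(1/\varepsilon))$, where $\kappa=L_0/\mu_0\geq1$.

We replace $V$ by an \emph{arbitrary} symmetric function $S:Q\times Q\to[0,\infty)$. We assume no convexity, no triangle inequality and no comparison with a norm.

\begin{definition}
An operator $f$ is $\mu$-strongly monotone relative to $S$ if $\la f(x)-f(y),x-y\ra\geq\mu S(x,y)$ for all $x,y\in Q$. It is $L$-smooth relative to $S$ if, for all $x,y,z\in Q$,
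\begin{equation}\label{eq:three}
|\la f(x)-f(y),z-y\ra|\leq L\big(S(x,y)+S(y,z)+S(x,z)\big).
\end{equation}
\end{definition}

The role of $\nabla d$ is played by a continuous monotone operator $h:Q\to\R^n$, the \emph{mirror operator}. We assume that for every $p\in\R^n$ one can make a \emph{mirror step}, that is, find a point
\[
x=\Mirr(p)\in Q\quad\text{with}\quad\la h(x)+p,x-u\ra\leq0\quad\forall u\in Q.
\]

\begin{definition}\label{def:class}
Let $L\geq1$ and $0<\mu\leq1$. The pair $(g,h)$ is of class $(L,\mu)$ if, relative to $S$, the operator $h$ is $1$-strongly monotone, $g$ is $\mu$-strongly monotone, and $e:=g-h$ is $L$-smooth.
\end{definition}

The error of a point $x$ is $S(x,x_*)$. The quality of the starting point $x_0$ is described by a number $R$, assumed finite, such that
\begin{equation}\label{eq:R}
\la g(x_0),x_0-x\ra\leq R+\sqrt{R\,S(x,x_0)}\qquad\forall x\in Q.
\end{equation}
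For bounded $Q$ one can take the initial gap. If $S(x,y)\geq\|x-y\|^2$, one can take $\|g(x_0)\|_*^2$.

\begin{example}\label{ex:V}
\emph{Arbitrary divergences.} Let $V\geq0$ be any function, and let both $g$ and $h$ satisfy \eqref{eq:old}. Put $S(x,y)=\mu_0(V(x,y)+V(y,x))$. For monotone $f$ we have
\[
-\la f(x)-f(y),z-y\ra\leq\la f(y)-f(x),z-x\ra,
\]
so the one-sided bound in \eqref{eq:old} gives \eqref{eq:three} with constant $\kappa$. Hence $(g,h)$ is of class $(2\kappa,1)$.
\end{example}

\begin{example}\label{ex:point}
\emph{Comparison of Jacobians.} Let $g$ and $h$ be continuously differentiable, with $\|u\|_x^2:=\la h'(x)u,u\ra\geq0$. Put $S_h(x,y)=\la h(x)-h(y),x-y\ra$. Suppose that, for all $x\in Q$ and all $u,v$,
\begin{equation}\label{eq:point}
\la g'(x)u,u\ra\geq\mu\|u\|_x^2,\qquad|\la e'(x)u,v\ra|\leq L\|u\|_x\|v\|_x .
\end{equation}
Theorem~\ref{th:point} below shows that $(g,h)$ is then of class $(18L,\mu)$ with $S=S_h$. For instance, $h=(\nabla_1\phi,-\nabla_2\phi)$ may be the operator of a convex-concave function $\phi$ stored on the server. The matrix of $\|\cdot\|_x^2$ is then $\operatorname{diag}(\nabla^2_{11}\phi,-\nabla^2_{22}\phi)$. In general it is not a Hessian, and it may vary by an unbounded factor over $Q$.
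\end{example}

Our main result is that the class $(L,\mu)$ has dimension-free complexity
\[
(2/\mu)^{\Theta(L)}\,\ln(R/\varepsilon)\qquad(\varepsilon\to0),
\]
counted in operator values and mirror steps. In Example~\ref{ex:V} this is $e^{\Theta(\kappa)}\ln(R/\varepsilon)$. Thus the inequalities \eqref{eq:old} alone imply linear convergence, whatever $V$ is, and any operator satisfying them preconditions any other. What a known prox-function adds is the reduction from $e^{\Theta(\kappa)}$ to $\kappa$.

The closest work is that of Vyas and Bullins \cite{VB}, who introduced mirror prox with a non-conservative mirror operator. Their relative Lipschitz condition is the second line of \eqref{eq:old}, with $V$ defined by a line integral of $h$. They also treat a two-point condition that does not restrict the skew part of $g$. Their bounds contain circulation terms that need not vanish as the number of iterations grows. Metrics without a potential appear in \cite{GWS} as well. Non-gradient kernels are used in splitting methods \cite{BC,Giselsson,MBG}, where they are controlled through a fixed Hilbert norm. In a fixed norm one can also pass from $h$ to $g$ by the classical method of continuity and the contraction principle. That argument needs a triangle inequality, which $\sqrt S$ lacks. We know of no earlier dimension-free linear rate in the generality of Example~\ref{ex:V} or Example~\ref{ex:point}.

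There are four main sections. Section~\ref{sec:upper} gives the method and its rate, with consequences for merely monotone operators. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:point} justifies Example~\ref{ex:point}. Section~\ref{sec:dist} treats distributed problems, where the smoothness constant is small and no exponential factor arises. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{A METHOD FOR VARIATIONAL INEQUALITIES WITH AN ARBITRARY MIRROR OPERATOR}\label{sec:upper}

The iteration $x_k=\Mirr(e(x_{k-1}))$ can diverge for $L>1$, even for linear operators. Algorithm~\ref{alg:main} replaces the last value of $e$ by an average in which each dyadic range of delays has weight $O(1/L)$. Informally, on time scale $s$ the method sees the strongly monotone operator $h+t(s)e$, where $t(s)$ is the total weight of the delays up to $s$. So it follows a homotopy from $h$ to $g$, with all stages running at once.

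\begin{algorithm}[ht]
\caption{Mirror method with power-law memory.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $L\geq1$, $\mu\in(0,1]$, the mirror operator $h$, the number of steps $N$.
\STATE Set $\beta=c_0/L$ and $W=\lceil(4/\mu)^{1/\beta}\rceil$. Set $x_k=x_0$ for $k<0$.
\STATE Set $a(s)=Z^{-1}s^{-1-\beta}(1-s/W)_+^2$ for $s>0$ and $a(s)=0$ for $s\leq0$, where $Z$ is chosen so that $\sum_{i=1}^Wa(i)=1$.
\FOR{$k=1,\dots,N$}
\STATE $x_k=\Mirr\Big(\sum_{i=1}^Wa(i)\big(g(x_{k-i})-h(x_{k-i})\big)\Big)$.
\ENDFOR
\ENSURE $x_N$.
\end{algorithmic}
\end{algorithm}

Each iteration uses one new value of $g$, one of $h$ and one mirror step. The function $S$ is not used.

\begin{theorem}\label{th:upper}
There is an absolute constant $c_0\in(0,1/10]$ such that, for every pair of class $(L,\mu)$, Algorithm~\ref{alg:main} satisfies
\[
S(x_N,x_*)\leq CW^7R\,\exp(-N/W^4).
\]
In particular, for $\varepsilon\leq R$ we have $S(x_N,x_*)\leq\varepsilon$ whenever $N\geq(2/\mu)^{CL}\ln(2R/\varepsilon)$.
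\end{theorem}

The proof compares all pairs of iterates with each other. This is in the spirit of Zames--Falb multipliers \cite{ZF} and of Kruzhkov's doubling of variables \cite{Kruzhkov}.

\begin{proof}
Until the last line, the constants $C$ do not depend on $c_0$. Fix $N$ and put $T=W^2$, $\sigma=W^{-4}$. Note that
\begin{equation}\label{eq:W}
W^{1/2}\geq2^{1/\beta}\mu^{-1/(2\beta)}\geq(\beta\mu)^{-1}.
\end{equation}
Replace $Q$ by the convex hull of $x_*,x_0,\dots,x_{N+T}$. These iterates remain valid for the smaller set. The run can be continued on it indefinitely, because a continuous variational inequality on a convex compact set has a solution. So we may assume that $(x_k)_{k\in\mathbb Z}$ lies in a compact set on which $g$, $h$ and $S\leq S_h$ are bounded.

Write $g_k=g(x_k)$, $h_k=h(x_k)$, $e_k=e(x_k)$, $S_{kl}=S(x_k,x_l)$ and $r_k=h_k+\sum_ia(i)e_{k-i}$. For $k\leq0$ we have $r_k=g(x_0)$. By the definition of the mirror step and by \eqref{eq:R}, for all $u\in Q$,
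\begin{equation}\label{eq:r}
\la r_k,x_k-u\ra\leq0\quad(k\geq1),\qquad
\la r_k,x_k-u\ra\leq\frac\mu4S(x_k,u)+\frac{2R}\mu\quad(k\leq0).
\end{equation}

\emph{Step 1: the averaging weights.} For integers $s\geq0$ put
\[
t(s)=\sum_{i\leq s}a(i),\qquad m(s)=1-(1-\mu)t(s).
\]
The operator $h+t(s)e=(1-t(s))h+t(s)g$ is $m(s)$-strongly monotone relative to $S$. The function $m$ is nonincreasing, and $m\geq\max\{\mu,1-t\}$. Since $(W/2)^{-\beta}\leq\mu/2$,
\[
Z(1-t(s))\geq\frac14\sum_{s<i\leq W/2}i^{-1-\beta}\geq\frac1{4\beta}\Big((s+1)^{-\beta}-\frac\mu2\Big).
\]
Taking $s=0$ gives $Z\geq1/(8\beta)$, and clearly $Z\leq2/\beta$. Therefore
\begin{equation}\label{eq:a}
s^{-\beta}\leq Cm(s)\quad(s\geq1),\qquad a(u)\leq C\beta u^{-1-\beta},\qquad|a''(u)|\leq C\beta u^{-3-\beta}.
\end{equation}
Here $a$ is continuously differentiable on $(0,\infty)$, and the last bound holds for $u\ne W$.

\emph{Step 2: the test kernel.} Put $\lambda(s)=|s|^{-5/2}$ for $s\ne0$ and $\lambda(0)=0$. Define
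\[
\omega_k=e^{-\sigma|k-N|},\qquad\Omega_{kl}=\min\{\omega_k,\omega_l\},\qquad
\varphi_{kl}=\lambda(k-l)\Omega_{kl},\qquad\psi_{kl}=m(|k-l|)\varphi_{kl},
\]
\[
F_{pq}=\sum_l\varphi_{ql}\big(a(l-p)-a(q-p)\big).
\]
We claim that
\begin{equation}\label{eq:F}
\big|F_{pq}-t(|q-p|)\varphi_{pq}\big|\leq C\beta\,\psi_{pq}\qquad(p\ne q).
\end{equation}
Let $s=q-p$ and $\ell=|s|$. First consider $\Gamma=\sum_i\lambda(i-s)(a(i)-a(s))$. We split this sum into three parts and use \eqref{eq:a}.
\begin{itemize}
\item The terms with $|i-s|\leq\ell/2$ vanish if $s<0$. If $s>0$, pairing $i=s\pm j$ bounds their sum by $C\beta\ell^{-3-\beta}\sum_{j\leq\ell/2}j^{-1/2}\leq C\beta\ell^{-5/2-\beta}$.
\item We have $\sum_{|i-s|>\ell/2}\lambda(i-s)\leq C\ell^{-3/2}$. So in this range the terms containing $a(s)$, and those containing $a(i)$ with $i\geq\ell/2$, contribute at most $C\beta\ell^{-5/2-\beta}$.
\item What remains is $\sum_{1\leq i<\ell/2}a(i)\lambda(i-s)$. It differs from $t(\ell)\lambda(s)$ by at most
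\[
C\ell^{-7/2}\sum_{i<\ell/2}i\,a(i)+\ell^{-5/2}\sum_{\ell/2\leq i\leq\ell}a(i)\leq C\beta\ell^{-5/2-\beta}.
\]
\end{itemize}
Thus $|\Gamma-t(\ell)\lambda(s)|\leq C\beta m(\ell)\lambda(s)$. Next,
\[
F_{pq}-\Omega_{pq}\Gamma=\sum_l\lambda(l-q)(\Omega_{ql}-\Omega_{qp})\big(a(l-p)-a(s)\big).
\]
If $a(l-p)\ne0$, then $|l-p|\leq W$, so $|\Omega_{ql}-\Omega_{qp}|\leq C\sigma W\Omega_{pq}$ and $\lambda(l-q)\leq(2W)^{5/2}\lambda(s)$. If $a(s)\neq0$, then $0<s<W$, so $\omega_q\leq C\Omega_{pq}$ and $\lambda(s)\geq W^{-5/2}$. In this second case we use $|\Omega_{ql}-\Omega_{qp}|\leq\sigma\omega_q(|l-q|+W)$ and $\sum_j|j|\lambda(j)<\infty$. Together with \eqref{eq:W}, the two cases give
\[
|F_{pq}-\Omega_{pq}\Gamma|\leq C\sigma W^{7/2}\varphi_{pq}\leq C\beta\mu\varphi_{pq}.
\]
This proves \eqref{eq:F}.

\emph{Step 3: a dyadic estimate.} Choose numbers $\pi_k$ with $\pi_{k+1}-\pi_k=\la e_k,x_k-x_{k+1}\ra$, and put
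\[
\chi_{pq}=\la e_p,x_p-x_q\ra-(\pi_q-\pi_p),\qquad\mathcal E=\sum_{p<q}\psi_{pq}S_{pq}.
\]
Both $|\chi_{pq}|$ and $|\pi_q-\pi_p|$ are bounded by a multiple of $|q-p|$, so all the series below converge absolutely. Direct calculation gives
\begin{equation}\label{eq:chi}
\begin{gathered}
\chi_{pp}=\chi_{p,p+1}=0,\qquad\chi_{pq}+\chi_{qp}=\la e_p-e_q,x_p-x_q\ra,\\
\chi_{pj}+\chi_{jq}-\chi_{pq}=\la e_p-e_j,x_q-x_j\ra.
\end{gathered}
\end{equation}
We claim that
\begin{equation}\label{eq:hardy}
\sum_{p\ne q}\psi_{pq}|\chi_{pq}|\leq40L\,\mathcal E .
\end{equation}
Split every interval $[p,q]$ with $q-p\geq2$ into two children at $j=\lfloor(p+q)/2\rfloor$. By \eqref{eq:chi} and \eqref{eq:three},
\[
|\chi_{pq}|\leq|\chi_{pj}|+|\chi_{jq}|+L(S_{pj}+S_{jq}+S_{pq}).
\]
The function $m$ is nonincreasing, and $\Omega_{pq}$ is the minimum of $\omega$ over $[p,q]$. Hence a parent $I$ and its child $J$ satisfy $\psi_I\leq(|J|/|I|)^{5/2}\psi_J$. An interval of length $\ell$ has parents of lengths $2\ell$, $2\ell$, $2\ell+1$ and, if $\ell\geq2$, $2\ell-1$. Since $3\cdot2^{-5/2}+(2/3)^{5/2}<0.9$, the finite sum $X=\sum_{p<q}\psi_{pq}|\chi_{pq}|$ satisfies $X\leq0.9X+1.9L\mathcal E$. So $X\leq19L\mathcal E$. Finally $|\chi_{qp}|\leq|\chi_{pq}|+2LS_{pq}$, which gives \eqref{eq:hardy}.

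\emph{Step 4: the iterates approach each other.} Consider
\[
\mathcal J=\sum_{k,l}\varphi_{kl}\la r_k,x_k-x_l\ra .
\]
The terms with $k,l\leq0$ vanish, and $\sum_{k\leq0<l}\varphi_{kl}\leq Ce^{-\sigma N}$. So \eqref{eq:r} gives $\mathcal J\leq\mathcal E/4+C\mu^{-1}Re^{-\sigma N}$.

For a lower bound, substitute $r_k=h_k+\sum_pa(k-p)e_p$ and
\[
\la e_p,x_k-x_l\ra=\chi_{pl}-\chi_{pk}+\pi_l-\pi_k.
\]
The terms $\pi_l-\pi_k$ cancel because $\varphi$ is symmetric. By \eqref{eq:F}, \eqref{eq:chi} and \eqref{eq:hardy},
\begin{align*}
\mathcal J&=\sum_{p<q}\varphi_{pq}\la h_p-h_q,x_p-x_q\ra+\sum_{p\ne q}F_{pq}\chi_{pq}\\
&\geq\sum_{p<q}\varphi_{pq}\big\la h_p-h_q+t(q-p)(e_p-e_q),\,x_p-x_q\big\ra-C\beta L\mathcal E\geq(1-Cc_0)\mathcal E.
\end{align*}
For small $c_0$ we conclude that $\mathcal E\leq C\mu^{-1}Re^{-\sigma N}$. Since $m\geq\mu$ and $\sigma T\leq1$, it follows that for all $|i|,|j|\leq2T$,
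\begin{equation}\label{eq:B}
\sum_k\omega_kS_{k+i,k+j}\leq B:=C\mu^{-2}W^5Re^{-\sigma N}.
\end{equation}

\emph{Step 5: the iterates approach the solution.} Put $y_k=x_k-x_*$, $s_k=S(x_k,x_*)$ and $\Sigma=\sum_k\omega_ks_k$. By \eqref{eq:vi} we have $\la g_k,y_k\ra\geq\mu s_k$. Also $g_k=r_k+\sum_ia(i)(e_k-e_{k-i})$. So \eqref{eq:r} with $u=x_*$ yields
\begin{equation}\label{eq:Sigma}
\frac{3\mu}4\Sigma\leq\max_{1\leq i\leq W}\sum_k\omega_k\la e_k-e_{k-i},y_k\ra+C\mu^{-1}W^4Re^{-\sigma N}.
\end{equation}
Fix $i$. By \eqref{eq:three} and \eqref{eq:B}, replacing $y_k$ by $\bar y_k=T^{-1}\sum_{j=1}^Ty_{k+j}$ changes the sum by at most $3LB$. Summation by parts turns the new sum into
\[
\sum_k\la e_k-e(x_*),\,\omega_k\bar y_k-\omega_{k+i}\bar y_{k+i}\ra .
\]
The second argument is a combination of the vectors $y_{k+j}$ with $1\leq j\leq T+i$. The coefficient has modulus at most $C\sigma W\omega_k/T$ if $i<j\leq T$, and at most $C\omega_k/T$ for the other $2i$ values of $j$. These bounds add up to at most $C\omega_k/W$. Moreover,
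\[
|\la e_k-e(x_*),y_{k+j}\ra|\leq L(s_k+s_{k+j}+S_{k,k+j}).
\]
Hence the maximum in \eqref{eq:Sigma} is at most $CL\Sigma/W+CLB$. By \eqref{eq:W}, $L/W\leq c_0\mu$ and $L\mu^{-3}\leq W^2$. For small $c_0$ we obtain
\[
S(x_N,x_*)\leq\Sigma\leq CL\mu^{-3}W^5Re^{-\sigma N}\leq CW^7Re^{-\sigma N}.
\]
Once $c_0$ is fixed, $W\leq(2/\mu)^{CL}$, and the bound on the number of steps follows.
\end{proof}

The same estimates control the gap. In the next statement the existence of $x_*$ is not needed, since Steps 1--4 do not use it.

\begin{corollary}\label{cor:gap}
Let $(g,h)$ be of class $(L,\mu)$, let $S\leq\Theta$ on $Q\times Q$, and put $T=W^2$. Then for every $u\in Q$,
\[
\frac1T\sum_{k=N+1}^{N+T}\la g(x_k),x_k-u\ra\leq\mu\Theta+CW^7R\exp(-N/W^4).
\]
\end{corollary}

\begin{proof}
Two applications of \eqref{eq:three} give
\begin{equation}\label{eq:four}
|\la e(x)-e(y),z-w\ra|\leq6L\max\big\{S(x',x''):x',x''\in\{x,y,z,w\}\big\}.
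\end{equation}
The mirror step gives $\la g_k,x_k-u\ra\leq\sum_ia(i)\la e_k-e_{k-i},(x_k-x_N)+(x_N-u)\ra$. By \eqref{eq:four} and \eqref{eq:B}, the part with $x_k-x_N$ is at most $6LB$. In the other part, the sum over $k$ telescopes to $i$ differences of values of $e$. So its average is at most $6L\Theta W/T\leq\mu\Theta$.
\end{proof}

\begin{remark}
Suppose that $g$ is merely monotone, that $S=S_h$, and that $|\la h(x)-h(y),z-w\ra|\leq\Theta$ on $Q$. Normalize $h(x_0)=0$. We apply Corollary~\ref{cor:gap} with $N=W^5$ to a regularized operator. Let $\hat x$ be the mean of $x_{N+1},\dots,x_{N+T}$, let $K=N+T$, and put $\operatorname{Gap}(\hat x)=\sup_{u\in Q}\la g(u),\hat x-u\ra$.

If $g-h$ is $L$-smooth, take $(1-\mu)g+\mu h$ with $\mu\leq1/2$. Together with $h$ it forms a pair of class $(L,\mu)$. We get $\operatorname{Gap}(\hat x)\leq C\mu(\Theta+R)$, which is the rate $O(K^{-c/L})$.

If $g$ itself is $L$-smooth, take $h+g/\tau$ with $\tau\leq1$. This gives a pair of class $(L/\tau,1)$, with $R/\tau^2\leq WR$ in place of $R$. We get $\operatorname{Gap}(\hat x)\leq C\tau(\Theta+R)$, which is the rate $O(L/\ln K)$. This case includes the relatively Lipschitz operators of \cite[Theorem~3.3]{VB}. The bound there has an additive term proportional to the circulation of $h$. Ours is slow, but it tends to zero.
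\end{remark}

\section{A MATCHING LOWER COMPLEXITY BOUND}\label{sec:lower}

In this section $Q=\R^n$ and $x_0=0$. A \emph{method with $N$ calls} is any deterministic procedure that makes $N$ adaptive requests and then outputs a point $\hat x$. Each request asks for $g(x)$, $h(x)$ or $\Mirr(p)=h^{-1}(-p)$ at an arbitrary argument. As in the lower bound for Bregman methods in \cite{DTAB}, the geometry is available only through these oracles. No span condition is imposed.

\begin{theorem}\label{th:lower}
Let $L\geq1$, $\mu\in(0,1]$ and $N\geq1$. There is a dimension $n=O(N^3)$ such that for every method with $N$ calls one can find a function $S$ and an affine pair $(g,h)$ of class $(L,\mu)$, satisfying \eqref{eq:R} with $R=2$, for which
\[
S(\hat x,x_*)\geq\frac R8\exp\big(-6(N+1)(\mu/2)^{L/2}\big).
\]
\end{theorem}

The proof combines the potential-theoretic analysis of polynomial iterations (see \cite{DTT}) with a resisting oracle in the style of \cite{Nemirovsky}. General linear changes of coordinates take the place of rotations.

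\begin{proof}
\emph{Step 1: the spectrum.} Let $\mathcal D\subset\mathbb C$ be the interior of the convex hull of the discs $|t|\leq1/L$ and $|t-1|\leq\mu/L$. For $t\in\partial\mathcal D$, a supporting line gives a number $\eta(t)$ with $|\eta(t)|=L$ and $\re\big(\eta(t)(w-t)\big)\geq0$ for all $w\in\overline{\mathcal D}$. Minimizing over each disc, we get
\begin{equation}\label{eq:eta}
\re\big(-\eta(t)t\big)\geq1,\qquad\re\big(\eta(t)(1-t)\big)\geq\mu .
\end{equation}
Let $z$ map $\mathcal D$ conformally onto the unit disc, with $z(0)=0$ and $z'(0)>0$. By symmetry, $z$ is real and increasing on $[0,1]$. The domain lies in a half-plane bounded by a common tangent of the discs. The distance from $t\in[0,1]$ to this tangent is $(1-t+\mu t)/L$. So the Schwarz--Pick lemma gives
\[
\frac{z'(t)}{1-z(t)^2}\geq\frac L{2(1-t+\mu t)} .
\]
Hence $\rho:=z(1)\geq\tanh(\Lambda/2)$, where
\[
\Lambda=\int_0^1\frac{L\,dt}{1-t+\mu t}\geq L\max\{1,\ln(1/\mu)\}\geq\frac L2\ln\frac2\mu .
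\]
Since $\Lambda\geq1$, it follows that
\begin{equation}\label{eq:rho}
\rho\geq\exp(-3e^{-\Lambda})\geq\exp\big(-3(\mu/2)^{L/2}\big).
\end{equation}

Let $\varpi$ be the harmonic measure of $\mathcal D$ at the point $1$. For real polynomials $\Pi$ of degree at most $N+1$, define the positive definite quadratic form
\[
\mathcal Q(\Pi)=\int_{\partial\mathcal D}\frac{|\Pi(-1/t)|^2}{L^2|1-t|^2}\,d\varpi(t).
\]
Let $t^\sharp$ be the reflection of $1$ in the tangent above. Then $|1-t^\sharp|=2\mu/L$, and $|t-t^\sharp|\geq|t-1|$ on $\overline{\mathcal D}$. The function $z(t)^{N+1}\Pi(-1/t)/(L(t-t^\sharp))$ is bounded and holomorphic in $\mathcal D$. Its squared modulus is subharmonic, so
\begin{equation}\label{eq:Q}
\mathcal Q(\Pi)\geq\frac{\rho^{2N+2}}{4\mu^2}\,\Pi(-1)^2 .
\end{equation}
The form $\mathcal Q$ depends on $O(N^2)$ integrals of bounded functions. By Carath\'eodory's theorem we can replace $\varpi$, without changing $\mathcal Q$, by a probability measure with $J=O(N^2)$ atoms $t_j\in\partial\mathcal D$ of masses $\varpi_j$.

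Regard $X=\mathbb C^J$ as a real Euclidean space, and put
\[
\mathsf H=\operatorname{diag}(-\eta(t_j)t_j),\quad\mathsf E=\operatorname{diag}(\eta(t_j)),\quad
\mathsf T=\mathsf H^{-1}\mathsf E=\operatorname{diag}(-1/t_j),\quad b=(\sqrt{\varpi_j})_j .
\]
Let $v_*=(\mathsf H+\mathsf E)^{-1}b$ and $v=\mathsf H^{-1}b=(I+\mathsf T)v_*$. Then $\|\Pi(\mathsf T)v_*\|^2=\mathcal Q(\Pi)$. By \eqref{eq:Q} and positive definiteness, every real polynomial $P$ of degree at most $N$ satisfies
\begin{equation}\label{eq:krylov}
\|v_*-P(\mathsf T)v\|^2\geq\rho^{2N+2}/4,\qquad\text{and}\qquad P(\mathsf T)v\ne0\ \text{ if }P\ne0 .
\end{equation}

\emph{Step 2: the instances.} Let $\R^n=X_{-1}\oplus X_0\oplus\dots\oplus X_{N+1}$ be a sum of copies of $X$, with $\mathsf H,\mathsf E,\mathsf T$ acting on each copy. Let $v^{(j)}$ be the copy of $v$ in $X_j$, and put $u_0=v^{(-1)}+v^{(0)}$. For an invertible matrix $U$ define
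\[
h(x)=U^\top\mathsf HUx,\qquad g(x)=U^\top\big((\mathsf H+\mathsf E)Ux-\mathsf Hu_0\big),\qquad S(x,y)=\|U(x-y)\|^2 .
\]
By \eqref{eq:eta} and $\|\mathsf E\|=L$, this pair is of class $(L,\mu)$. Condition \eqref{eq:R} holds with $R=\|\mathsf Hu_0\|^2=2$. Call $Ux$ the image of a point $x$, and $U^{-\top}p$ the image of a dual vector $p$. Expressed in terms of images, the three oracles do not depend on $U$.

\emph{Step 3: the resisting oracle.} Put $Y_k=X_0\oplus\dots\oplus X_k$. Starting from $U=I$, we maintain the following invariant. After $k$ calls there are vectors $u_j\in v^{(j)}+Y_{j-1}$, $1\leq j\leq k$, such that, with
\[
M_k=\Big\{\sum_{j=0}^kP_j(\mathsf T)u_j:\ \deg P_j\leq k\Big\},
\]
all points seen so far have images in $M_k$, and all dual vectors seen so far have images in $\mathsf HM_k$.

For $k\leq N$ the orthogonal projection onto $Y_k$ is injective on $M_k$. Indeed, if the projection vanishes, then the components in $X_k,X_{k-1},\dots,X_0$ and \eqref{eq:krylov} give successively $P_k=0,\dots,P_0=0$. The projection commutes with $\mathsf H$, so it is also injective on $\mathsf HM_k$.

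Suppose that the next request is at a point with image $\xi$. If $\xi\in M_k$, put $u_{k+1}=v^{(k+1)}$. Otherwise, by injectivity, there is $y\in Y_k$ with $y-\xi\perp\mathsf HM_k$. Put $u_{k+1}=y+v^{(k+1)}$, so that $u_{k+1}-\xi\perp\mathsf HM_k$ as well. Neither $\xi$ nor $u_{k+1}$ lies in $M_k$. Hence there is $f\perp M_k$ with $\la f,\xi\ra=1$ and $\la f,u_{k+1}\ra\ne0$. The matrix
\[
A=I+(u_{k+1}-\xi)f^\top
\]
has determinant $\la f,u_{k+1}\ra\ne0$ and sends $\xi$ to $u_{k+1}$. It fixes $M_k$ pointwise, and $A^\top$ fixes $\mathsf HM_k$ pointwise. Replace $U$ by $AU$. All earlier images are unchanged, so all earlier answers remain correct. The image of the request now lies in $M_k+\R u_{k+1}$, and that of the answer lies in $\mathsf HM_{k+1}$.

A request for a mirror step at a dual vector with image $\xi$ is treated symmetrically. If $\xi\in\mathsf HM_k$, put $u_{k+1}=v^{(k+1)}$. Otherwise choose $y\in Y_k$ with $y-\xi\perp M_k$ and put $u_{k+1}=\mathsf H^{-1}y+v^{(k+1)}$. As above, construct $A$ that sends $\xi$ to $\mathsf Hu_{k+1}$ and fixes $\mathsf HM_k$, with $A^\top$ fixing $M_k$. Then replace $U$ by $A^{-\top}U$. The invariant is preserved in all cases.

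Finally, treat the output $\hat x$ as one more requested point. Then $U\hat x\in M_N+\R u_{N+1}$, so its component in $X_{-1}$ is $P_0(\mathsf T)v$ with $\deg P_0\leq N$. The corresponding component of $Ux_*$ is $v_*$. The theorem follows from \eqref{eq:krylov} and \eqref{eq:rho}.
\end{proof}

\begin{corollary}
Let $\kappa\geq2$. As $\varepsilon\to0$, the deterministic dimension-free complexity of the class in Example~\ref{ex:V} is $e^{\Theta(\kappa)}\ln(R/\varepsilon)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, take $\mu=1$ and $L=\kappa/2$ in Theorem~\ref{th:lower}. On $\partial\mathcal D$ we have $|t|\leq2$ and $|1-t|\leq2$, so $\|\mathsf H\|\leq\kappa$ and $\|\mathsf H+\mathsf E\|\leq\kappa$. Hence $g$ and $h$ satisfy \eqref{eq:old} with $V=S/2$, $\mu_0=1$ and $L_0=\kappa$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{th:lower} also works when $\mathcal D$ is the whole angle between the two outer tangents of the discs (a strip if $\mu=1$). Then \eqref{eq:eta} holds with equalities, so $S=S_h$ and \eqref{eq:point} is satisfied. Thus the lower bound holds for Example~\ref{ex:point} too. It does not apply to methods that are given a full description of $h$ or $S$.
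\end{remark}

\section{A POINTWISE CRITERION FOR SMOOTHNESS RELATIVE TO A MONOTONE OPERATOR}\label{sec:point}

In applications one can usually compare Jacobians at one point, while \eqref{eq:three} involves three distant points. For $h=\nabla d$, the passage from one to the other is known when $e$ is the gradient of a convex function \cite{CST}. For skew linear $e$ it is Sherman's criterion for area convexity \cite{Sherman}; see also \cite{JT}. The next theorem needs no potential for either operator, and no stability of the seminorms $\|\cdot\|_x$.

\begin{theorem}\label{th:point}
Let $h$ and $e$ be continuously differentiable on $Q$, let $\|u\|_x^2=\la h'(x)u,u\ra\geq0$, and let $L>0$. If $|\la e'(x)u,v\ra|\leq L\|u\|_x\|v\|_x$ for all $x\in Q$ and all $u,v$, then $e$ is $18L$-smooth relative to $S=S_h$.
\end{theorem}

\begin{proof}
Put $S_e(x,y)=\la e(x)-e(y),x-y\ra$. Integration along a segment gives $S\geq0$ and $|S_e|\leq LS$. Fix $x_1,x_2,x_3\in Q$, with indices taken modulo $3$. Put $v_i=x_{i+1}-x_{i+2}$ and $D=\sum_{i<j}S(x_i,x_j)$.

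Let $\alpha$ be uniform on the standard simplex in $\R^3$, so that $\E\,\alpha_1^i\alpha_2^j\alpha_3^k=2\,i!\,j!\,k!/(i+j+k+2)!$. Put $y=\sum_i\alpha_ix_i$ and $\partial_i=\partial/\partial\alpha_{i+1}-\partial/\partial\alpha_{i+2}$. Then $\partial_iy=v_i$. Also $\E\,\partial_i\Phi=0$ for every smooth $\Phi$ that vanishes when $\alpha_{i+1}\alpha_{i+2}=0$. Since $\sum_i\alpha_i(y-x_i)=0$,
\begin{equation}\label{eq:bary}
\sum_i\alpha_iS(y,x_i)=\sum_{i<j}\alpha_i\alpha_jS(x_i,x_j),\qquad\text{so}\qquad\E\sum_i\alpha_iS(y,x_i)=\frac D{12}.
\end{equation}

We first bound $I_i=\E\big[\alpha_{i+1}^2\alpha_{i+2}^2\|v_i\|_y^2\big]$. Integration by parts gives $I_1=\E\big[f\la h(y),v_1\ra\big]$, where $f=2\alpha_2\alpha_3(\alpha_2-\alpha_3)$. We have
\[
\la h(y),v_1\ra=S(y,x_3)-S(y,x_2)+\la h(x_2),x_2-y\ra-\la h(x_3),x_3-y\ra .
\]
Since $\E f=0$ and $\E[fy]=v_1/90$, the last two terms contribute $-S(x_2,x_3)/90\leq0$. Hence
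\[
I_1\leq2\,\E\big[\alpha_2^2\alpha_3S(y,x_3)+\alpha_3^2\alpha_2S(y,x_2)\big].
\]
Summing cyclically and using \eqref{eq:bary}, we get $I_1+I_2+I_3\leq D/6$.

Now put $w=\alpha_1\alpha_2\alpha_3$ and $\zeta=\la e'(y)v_1,v_2\ra-\la e'(y)v_2,v_1\ra$. Because $v_1+v_2+v_3=0$, the value of $\zeta$ is unchanged by cyclic shifts of the indices. If, say, $\alpha_3$ is the largest coordinate, then $w\leq3(\alpha_2\alpha_3)(\alpha_1\alpha_3)$ and $|\zeta|\leq2L\|v_1\|_y\|v_2\|_y$. So in every case
\[
w|\zeta|\leq3L\sum_i\alpha_{i+1}^2\alpha_{i+2}^2\|v_i\|_y^2,\qquad\text{and hence}\qquad|\E[w\zeta]|\leq LD/2 .
\]
The functions $w_i=\partial_iw=\alpha_i(\alpha_{i+2}-\alpha_{i+1})$ satisfy $\sum_iw_i=0$, $|w_i|\leq\alpha_i$ and $\E[w_i(x_i-y)]=v_i/60$. Integrating by parts again,
\[
\E[w\zeta]=\E\la e(y),w_2v_1-w_1v_2\ra=\sum_i\E\big[w_i\la e(y),x_i-y\ra\big]
=\frac1{60}\sum_i\la e(x_i),v_i\ra-\sum_i\E\big[w_iS_e(y,x_i)\big].
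\]
By \eqref{eq:bary}, the last sum has modulus at most $LD/12$. Therefore $|\sum_i\la e(x_i),v_i\ra|\leq35LD$. It remains to use the identity
\[
2\la e(x_1)-e(x_2),x_3-x_2\ra=S_e(x_1,x_2)+S_e(x_2,x_3)-S_e(x_1,x_3)-\sum_i\la e(x_i),v_i\ra,
\]
whose right-hand side has modulus at most $36LD$.
\end{proof}

\section{APPLICATION TO DISTRIBUTED VARIATIONAL INEQUALITIES}\label{sec:dist}

Suppose that a server holds a continuous monotone operator $g_1$, and that each value of the global operator $g$ costs one communication round. Let $g$ be $\mu_0$-strongly monotone in the Euclidean norm. Under the additive similarity condition $\|g'-g_1'\|\leq\delta$, the optimal number of rounds is of order $(1+\delta/\mu_0)\ln(1/\varepsilon)$ \cite{BSRG,Kovalev}. For minimization, Hendrikx et al.\ \cite{Hendrikx} obtained better bounds by comparing Hessians multiplicatively. We do the same for operators.

In this section $e=g-g_1$ and, for a parameter $\gamma>0$,
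\[
h(x)=g_1(x)+\gamma x,\qquad S=S_h,\qquad R=\|g(x_0)\|^2/\gamma,\qquad\nu=\frac{\mu_0}{2(\mu_0+\gamma)} .
\]
When $e$ has a small smoothness constant, a memory of length two is enough. Algorithm~\ref{alg:frb} is the forward-reflected-backward method of Malitsky and Tam \cite{MT}. What is new is its analysis without a Euclidean Lipschitz bound on $e$.

\begin{algorithm}[ht]
\caption{Forward-reflected-backward method on the server.}\label{alg:frb}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $\gamma>0$, the number of rounds $N$. Set $x_k=x_0$ for $k<0$.
\FOR{$k=1,\dots,N$}
\STATE $x_k=\Mirr\big(2e(x_{k-1})-e(x_{k-2})-\gamma x_{k-1}\big)$.
\ENDFOR
\ENSURE $x_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:dist}
There is an absolute constant $L_*\in(0,1/4]$ such that, if $e$ is $L_*$-smooth relative to $S$, then Algorithm~\ref{alg:frb} satisfies
\[
\gamma\|x_N-x_*\|^2\leq S(x_N,x_*)\leq C\nu^{-3}R\exp(-c\nu N).
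\]
\end{theorem}

\begin{proof}
By \eqref{eq:three}, $\la g(x)-g(y),x-y\ra\geq S(x,y)/2-\gamma\|x-y\|^2$. Together with Euclidean strong monotonicity, this shows that $g$ is $\nu$-strongly monotone relative to $S$.

We pass to a compact set as in Theorem~\ref{th:upper}, and keep the notation $\omega_k$, $S_{kl}$, $y_k$, $s_k$, $\Sigma$. Now $\sigma=c_1\nu$ with a small absolute constant $c_1$, so that $e^\sigma\leq2$. Put $r_k=h_k+2e_{k-1}-e_{k-2}-\gamma x_{k-1}$. Again $r_k=g(x_0)$ for $k\leq0$, and \eqref{eq:r} holds with any number in $(0,1]$ in place of $\mu$. Define
\[
A_j=\sum_k\omega_kS_{k,k-j},\qquad\mathcal A=\sum_{j\geq1}4^{-j}A_j,\qquad\mathcal F=\gamma\sum_k\omega_k\|x_k-x_{k-1}\|^2 .
\]
Let $l=k-j<k$. Add \eqref{eq:r} at $k$ with $u=x_l$ to \eqref{eq:r} at $l$ with $u=x_k$. This gives
\[
\tfrac34S_{kl}\leq\gamma\la x_{k-1}-x_{l-1},x_k-x_l\ra+2\sum_{i=1,2}|\la e_{k-i}-e_{l-i},x_k-x_l\ra|+2R\,\mathbf 1_{l\leq0<k}.
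\]
Multiply by $\omega_k$ and sum over $k$. By the Euclidean triangle inequality, the first term on the right contributes at most $j(j+1)2^j\mathcal F$. By \eqref{eq:four}, the second contributes at most $CL_*\big(2^j(A_1+A_2)+\sum_{i\geq1,\,|i-j|\leq2}A_i\big)$. The third contributes at most $C2^jRe^{-\sigma N}$. Summing with weights $4^{-j}$, we get for small $L_*$
\begin{equation}\label{eq:A}
\mathcal A\leq C\mathcal F+CRe^{-\sigma N}.
\end{equation}
Next put $\Phi_k=\frac\gamma2\|y_k\|^2-\la e_k-e_{k-1},y_k\ra$. Then $|\Phi_k|\leq s_k+s_{k-1}+S_{k,k-1}$, and
\[
\la r_k,y_k\ra=\la g_k,y_k\ra+\Phi_k-\Phi_{k-1}+\frac\gamma2\|x_k-x_{k-1}\|^2+\la e_{k-1}-e_{k-2},x_k-x_{k-1}\ra .
\]
Sum with weights $\omega_k$. Using $|\omega_{k+1}-\omega_k|\leq2\sigma\omega_k$, \eqref{eq:three} and \eqref{eq:r}, we obtain
\[
\tfrac34\nu\Sigma+\tfrac12\mathcal F\leq C\sigma\Sigma+C(\sigma+L_*)\mathcal A+C(\nu\sigma)^{-1}Re^{-\sigma N}.
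\]
For small $c_1$ and $L_*$, this and \eqref{eq:A} give $s_N\leq\Sigma\leq C\nu^{-3}Re^{-\sigma N}$.
\end{proof}

The assumption of Theorem~\ref{th:dist} can be verified by concentration. Let $g=\E G_\xi$, and let $g_1$ be the mean of $m$ independent copies of $G_\xi$. Suppose that $Q$ is compact with diameter $D_Q$. Suppose that the Jacobians $G_\xi'$ have norm at most $B_0$ and are $B_1$-Lipschitz. Suppose also that their symmetric parts $\sym G'_\xi$ are positive semidefinite, and that for some $\varkappa\geq1$ the sector condition
\[
|\la G_\xi'(x)u,v\ra|^2\leq\varkappa^2\la G_\xi'(x)u,u\ra\la G_\xi'(x)v,v\ra
\]
holds. For gradients of convex functions, $\varkappa=1$. The condition also holds for $G_\xi(x)=A_\xi^\top(\phi(A_\xi x)-b_\xi)$ with arbitrary matrices $A_\xi$, if the map $\phi$ is $1$-strongly monotone and $\varkappa$-Lipschitz. The map $\phi$ need not be a gradient.

\begin{corollary}\label{cor:stat}
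Let $p\in(0,1)$, $\ell=n\ln(2+mB_1D_Q/B_0)+\ln(2n/p)$ and $\gamma=C\varkappa^2B_0\ell/m$, with $C$ large enough. With probability at least $1-p$, Algorithm~\ref{alg:frb} reaches $S(x_N,x_*)\leq\varepsilon\leq R$ within
\[
O\Big(\Big(1+\frac{\varkappa^2B_0\,\ell}{m\,\mu_0}\Big)\ln\frac R{\nu\varepsilon}\Big)
\]
communication rounds.
\end{corollary}

\begin{proof}
Fix $x$. Put $P=\sym g'(x)+\gamma I$, $X_\xi=P^{-1/2}G_\xi'(x)P^{-1/2}$ and $Y_\xi=\sym X_\xi$. Then $\|X_\xi\|\leq B_0/\gamma$ and $\E Y_\xi\preceq I$. By the sector condition, $X_\xi^\top X_\xi$ and $X_\xi X_\xi^\top$ are both at most $\varkappa^2(B_0/\gamma)Y_\xi$.

We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp}. It concerns independent centred $n\times n$ matrices with $\|Z_i\|\leq M$, $\|\sum\E Z_iZ_i^\top\|\leq v$ and $\|\sum\E Z_i^\top Z_i\|\leq v$. It states that $\mathbb P(\|\sum Z_i\|\geq s)\leq2n\exp\big(-s^2/(2v+2Ms/3)\big)$. For $\theta\in(0,1/4]$ it gives
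\[
\mathbb P\big(\|P^{-1/2}e'(x)P^{-1/2}\|\geq\theta\big)\leq2n\exp\big(-c\,m\theta^2\gamma/(\varkappa^2B_0)\big).
\]
Take $\theta=L_*/108$, and choose a net in $Q$ of mesh $\theta\gamma/B_1$ with at most $(1+2B_1D_Q/(\theta\gamma))^n$ points. By the choice of $\gamma$, with probability at least $1-p$ the norm above is less than $\theta$ at every point of the net.

Now take any $x\in Q$, and let $P$ correspond to the nearest point of the net. Then
\[
|\la e'(x)u,v\ra|\leq3\theta\la Pu,u\ra^{1/2}\la Pv,v\ra^{1/2},\qquad\sym h'(x)\succeq(1-2\theta)P.
\]
So the hypothesis of Theorem~\ref{th:point} holds with constant $6\theta$, and $e$ is $L_*$-smooth relative to $S$. Apply Theorem~\ref{th:dist}.
\end{proof}

\begin{remark}
For the same data, the usual bound on additive similarity is $\delta\sim B_0\sqrt{\ell/m}$. For bounded $\varkappa$, Corollary~\ref{cor:stat} therefore replaces the factor $\sqrt{\ell/m}$ in the bounds of \cite{BSRG,Kovalev} by $\ell/m$. This does not contradict the lower bound of \cite{BSRG}, which assumes additive similarity only. Under additive similarity alone, Theorem~\ref{th:dist} applies with $\gamma=\delta/L_*$ and gives the known linear rate.
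\end{remark}

\section{CONCLUSION}

Linear convergence under relative smoothness and relative strong monotonicity does not depend on the Bregman structure. It holds for any function $S$ and any mirror operator that fit Definition~\ref{def:class}, and it can be certified by comparing Jacobians point by point. In the oracle model of Section~\ref{sec:lower}, the complexity is $(2/\mu)^{\Theta(L)}\ln(R/\varepsilon)$. It is polynomial in $1/\mu$ and exponential in $L$. For small smoothness constants, the same technique gives statistical preconditioning for variational inequalities.

Three questions remain open. The constants in the exponents of Theorems~\ref{th:upper} and~\ref{th:lower} do not match, and we have not tried to make Algorithm~\ref{alg:main} practical. The lower bound does not cover randomized methods, or methods that know $h$ completely. Finally, Algorithm~\ref{alg:main} needs bounds on $L$ and $\mu$, and it would be useful to choose $L$ adaptively, as is done in \cite{Ablaev}.

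\end{document}
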